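# A Short Proof of the Approximation Guarantee for Synchronous Pipeline Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronous pipeline training of a deep neural network (DNN) requires a partition of the model into stages, a mapping of the stages to GPUs, and a schedule for the microbatches. Luo et al. proposed an algorithm, SPP, that makes these decisions for $V$ GPUs and $M$ microbatches. Their main theorem bounds its iteration time by $(2+\frac{4V-4}{M})(1+\Phi)$ times the optimum, where $\Phi$ measures the heterogeneity of the network. This paper gives a short, self-contained proof of that bound. One induction bounds the schedule. One direct construction limits the communication of every stage, after which any placement on the GPUs is good enough. The proof needs no auxiliary scheduler, no auxiliary optimization problem and no exchange argument. We also make explicit a rule for channel contention that the original description leaves open, and show that some such rule is necessary.

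## I. Introduction

Pipeline parallelism cuts a DNN into consecutive stages, places them on different GPUs, and streams microbatches through them [2], [3]. A stage may be replicated on several GPUs, which then synchronize their gradients by an AllReduce operation. In synchronous training [2], [4], an iteration ends only when all microbatches and all AllReduce operations have finished. A planner tries to minimize this makespan.

Luo et al. [1] designed the planner SPP for networks with arbitrary inter-GPU bandwidths. Their Theorem 1 states that

$$T_{SPP}<\Big(2+\frac{4V-4}{M}\Big)(1+\Phi)\,T^*,$$

where $T^*$ is the optimal makespan and $\Phi$ is defined in Sec. III. A proof has to deal with three difficulties.

*First*, each stage and each channel serves both forward and backward traffic, so the two directions can delay each other.

*Second*, SPP places stages along one fixed order of the GPUs. An optimal plan may use the network differently, and its AllReduce operations may slow down badly when moved to that order.

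*Third*, every GPU must host a stage or a replica. A plan built for comparison with SPP cannot leave a GPU unused.

Our contributions are as follows.

▷ We bound the makespan of SPP's scheduler by a single induction on its own execution (Lemma 1).

▷ We show that any plan can be moved to any GPU order while its bottleneck load grows by a factor of at most $1+\Phi$ (Lemma 2). This is the main simplification. We construct stages whose communication is a limited share of the load, and one inequality then accounts for all slow links.

▷ We deduce the theorem for all inputs, with the original constant and the strict inequality (Theorem 1).

The description in [1] does not say which transfer goes first when both directions wait for a channel. We follow the round order on which the analysis in [1] is based. The Appendix, which the proof does not use, shows that the theorem is false if transfers are served in order of arrival instead.

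## II. Background and Related Work

**Pipeline Planning.** PipeDream [3] chooses stages and replica counts by dynamic programming, and Tarnawski et al. [5] treat general operator graphs. Mapping a pipeline to a heterogeneous network is NP-hard [6]. Archer et al. [7] certify inference partitions through lower bounds computed for each instance. Liu et al. [8] bound the makespan of a readiness-driven scheduler for a fixed partition without communication costs.

**Analysis of SPP.** The closest work is [1] itself, and we know of no other proof of its theorem. The model and the algorithms below come from there, and our two lemmas correspond to its two lemmas. We prove both from scratch. We keep two of its ideas: grouping tasks into rounds, which it calls cycles, and cutting a replicated stage greedily into unreplicated ones. The greedy cut is also a standard tool in chains-on-chains partitioning [9]. Sec. V compares the two proofs.

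**Service Order.** Queueing networks with feedback can behave badly under first-in-first-out service [10], [11]. The example in the Appendix is a deterministic instance of this effect.

## III. System Model

### A. DNN Model and Device Connectivity

The DNN has layers $1,\dots,L$, and an iteration processes $M$ microbatches. Layer $l$ has parameter size $\alpha_l$, and takes time $p^f_l$ forward and $p^b_l$ backward per microbatch. Between layers $l$ and $l+1$, a microbatch sends $d^f_l$ units of data forward and $d^b_l$ backward. All these numbers are nonnegative.

Put $p_l=p^f_l+p^b_l$ and $d_l=d^f_l+d^b_l$. Their maxima are $p_{max}>0$ and $d_{max}$, with $d_{max}=0$ if $L=1$. For a set $s$ of layers, $p(s)$ and $\alpha(s)$ denote the sums of $p_l$ and $\alpha_l$ over $s$.

There are $V\ge2$ identical GPUs. Each pair is connected, with a bandwidth between $b_{min}>0$ and $b_{max}$. As in [1], let

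$$\Gamma=\frac1V\sum_{l}p_l,\qquad \Phi=\frac{\max\{p_{max}b_{max},\,d_{max}\}}{\Gamma}\Big(\frac1{b_{min}}-\frac1{b_{max}}\Big).$$

We use $\Phi$ in the factored form

$$\Phi=(\rho-1)\lambda,\qquad \rho=\frac{b_{max}}{b_{min}},\qquad \lambda=\frac{\max\{p_{max},\,d_{max}/b_{max}\}}{\Gamma}.\tag{1}$$

### B. Synchronous Pipeline with Stage Replication

**1) Partition, replication and mapping.** A *layout* divides the layers into nonempty intervals $s_1,\dots,s_N$, called *stages*, and gives each stage $s_n$ a replica count $k_n\ge1$. It uses $\sum_n k_n$ GPUs. A *plan* is a layout that uses exactly $V$ GPUs, together with an assignment of $k_n$ GPUs to each stage $s_n$, no GPU being shared. Consecutive stages are joined by a *channel*. Stages and channels are called *resources*.

A stage $s$ with $k$ replicas takes time $\sum_{l\in s}p^f_l/k$ forward and $\sum_{l\in s}p^b_l/k$ backward per microbatch. After its last backward computation it runs an AllReduce of duration

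$$A_s=\frac{2(k-1)\,\alpha(s)}{k\,b},$$

where $b$ is the lowest bandwidth among its GPUs. If $k=1$, then $A_s=0$.

Consider the channel after layer $l$, between stages with $k$ and $k'$ replicas. A forward transfer takes time $d^f_l/(kk'b)$ and a backward transfer takes time $d^b_l/(kk'b)$. Here $b$ is the lowest bandwidth between the two groups of GPUs.

**2) Execution scheduling.** Starting from time $0$, each microbatch passes forward through all resources and then backward. A resource performs one operation at a time, without preemption. In particular, the two directions share a channel, as they do in the load defined in [1]. The *makespan* is the time at which all operations, including AllReduce, have ended. $T^*$ is the least makespan over all plans and schedules.

The *load* of a resource is the total duration of its operations, including AllReduce, divided by $M$. The load $w(P)$ of a plan $P$ is the largest load of its resources. Then

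$$w(P)\ge\Gamma,\qquad\text{and every schedule of }P\text{ has makespan at least }M\,w(P).\tag{2}$$

The first claim holds because $V$ GPUs share $V\Gamma$ units of computation per microbatch. The second holds because operations on one resource do not overlap.

## IV. Analysis of the Pipeline Planning Algorithms

We recall each component of SPP and then prove what is needed about it.

### A. Execution Scheduler

The scheduler PE merges the forward and backward computations of the last stage. The route of a microbatch then consists of $4N-3$ *blocks*, each a computation or a transfer. Let *task* $(m,j)$ be block $j$ of microbatch $m$. It is *ready* once $(m,j-1)$ has finished, or from the start if $j=1$.

PE orders the tasks in passes. Each pass advances one microbatch through every block that has one waiting when the pass begins. Task $(m,j)$ is therefore listed in pass $m+j-1$, which we call its *round*. There are $M+4N-4$ rounds. Execution follows two rules.

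- A stage runs its tasks in order of rounds, forward before backward within a round. Each task starts as soon as it is ready and the stage is free. The AllReduce follows the last task immediately.
- A channel starts a transfer whenever it is free and some transfer is ready. It chooses a ready transfer of the lowest round.

The last sentence is the convention announced in Sec. I. The proof below also applies unchanged if channels follow the round order strictly, as stages do.

**Lemma 1.** *Let $C$ be the largest time that a resource spends on one microbatch, counting both directions and excluding AllReduce. The makespan of PE is at most $(M+4N-4)\,C+\max_s A_s$.*

*Proof.* Every block serves the microbatches in the order $1,\dots,M$. For a stage this is prescribed, and a channel receives them in that order and prefers lower rounds.

Consider the moment at which all rounds before $t$ are complete (time $0$ if $t=1$). Every unfinished task of round $t$ is now ready. So until a resource has finished its tasks of round $t$, it neither idles nor starts a task of a later round. It may already be running a later task, but then the round-$t$ task of that block, if there is one, is done. The resource thus has at most one task per block to run, and round $t$ is complete within a further time $C$.

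By induction, all rounds are complete at time $(M+4N-4)C$. Every AllReduce has started by then. ∎

### B. DNN Partition and Device Mapping

SPP fixes an order $v_1,\dots,v_V$ of the GPUs by recursively splitting the network along minimum cuts. We use no property of this order. A plan is *ordered* if $s_1$ receives the first $k_1$ GPUs, $s_2$ the next $k_2$, and so on. Every layout that uses exactly $V$ GPUs defines an ordered plan.

For each number of stages, the dynamic program PRM finds an ordered plan of least load. Let $W(l,\xi,r,i)$ be the least load with which layers $1,\dots,l$ can be placed in order on $v_1,\dots,v_i$ as $\xi$ stages, the last having $r$ replicas. Its value is $\infty$ if this is impossible. For $\xi=1$ and $r=i$, it is the load of the single stage. For $\xi>1$,

$$W(l,\xi,r,i)=\min_{1\le l'<l,\;1\le r'\le i-r}\max\{W(l',\xi-1,r',i-r),\;w_{st},\;w_{ch}\}.$$

Here $w_{st}$ is the load of layers $l'+1,\dots,l$ on $v_{i-r+1},\dots,v_i$, and $w_{ch}$ is the load of the channel from the preceding $r'$ GPUs. The recurrence is exact because these two loads depend on the earlier stages only through $l'$ and $r'$.

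**Lemma 2.** *For every plan $P$ and every order of the GPUs, some ordered plan has load at most $(1+\Phi)\,w(P)$.*

*Proof.* Put $\tau=w(P)$. For each resource of a layout, let $x$ be its computation time per microbatch, and let $y$ be its communication time per microbatch at bandwidth $b_{max}$:

$$\text{stage: }\ x=\frac{p(s)}{k},\quad y=\frac{2(k-1)\,\alpha(s)}{kM\,b_{max}};\qquad\quad \text{channel: }\ x=0,\quad y=\frac{d_l}{kk'\,b_{max}}.$$

However the GPUs are assigned, the load of the resource lies between $x+y$ and $x+\rho y$. Call the resource *good* if

$$x+y\le\tau\qquad\text{and}\qquad y\le\lambda\tau .$$

By (1), the load of a good resource under any assignment is at most

$$x+\rho y=(x+y)+(\rho-1)y\le(1+\Phi)\tau.\tag{3}$$

It therefore suffices to find a layout that uses exactly $V$ GPUs and has only good resources.

Start from the layout of $P$, in which every resource has $x+y\le\tau$. If $\lambda\ge1$, all resources are already good. So let $\lambda<1$. By (1) and (2),

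$$\max\{p_{max},\,d_{max}/b_{max}\}=\lambda\Gamma\le\lambda\tau<\tau .$$

Hence every channel of every layout is good, and only stages need attention. Also $V\Gamma\le L\,p_{max}<L\Gamma$, so $L>V$.

*Split.* Let $s$ be a stage that is not good, with $k$ replicas. It has $y>\lambda\tau$, so $p(s)/k<(1-\lambda)\tau$. Cut $s$ from left to right into pieces $u$, each as long as possible subject to $p(u)\le\tau$. Every piece except the last has

$$p(u)>\tau-p_{max}\ge(1-\lambda)\tau>p(s)/k,$$

so there are at most $k$ pieces. Make each piece a stage with one GPU. These stages have $x\le\tau$ and $y=0$, so they are good. Doing this for every such $s$ gives a layout with only good resources that uses at most $V$ GPUs.

*Fill.* While a GPU is unused, there are fewer than $V<L$ stages, so some stage has at least two layers. Move its last layer to a new stage on an unused GPU. The new stage is good. The old stage keeps its replica count, so its $x$ and $y$ do not increase. Repeat until all $V$ GPUs are used. ∎

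### C. The Complete Algorithm

For each $N\in\{1,\dots,V\}$, SPP takes the ordered $N$-stage plan found by PRM, if one exists, and schedules it with PE. It returns the candidate of least makespan, denoted $T_{SPP}$.

**Theorem 1** ([1, Theorem 1])**.** $\displaystyle T_{SPP}<\Big(2+\frac{4V-4}{M}\Big)(1+\Phi)\,T^*$.

*Proof.* By (2), an optimal plan has load at most $T^*/M$. By Lemma 2, one of SPP's candidates has load $w\le(1+\Phi)T^*/M$. Let it have $N$ stages. For this candidate $C\le w$ and $A_s\le Mw$ for every stage $s$, so Lemma 1 gives

$$T_{SPP}\le(M+4N-4)\,w+\max_sA_s<(2M+4V-4)\,w\le\Big(2+\frac{4V-4}{M}\Big)(1+\Phi)\,T^*.$$

The middle inequality is strict because $w>0$ and either $N<V$, or $N=V$ and every $A_s$ is zero. ∎

For completeness we include the companion statement on running time.

**Theorem 2** ([1, Theorem 2])**.** *SPP runs in time polynomial in $L$, $V$ and $M$.*

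*Proof.* The GPU order needs $V-1$ minimum cuts, and a minimum cut of a weighted graph can be found in polynomial time [12]. PRM stores $LV^3$ entries, each a minimum of at most $LV$ terms. PE runs at most $V$ times, each time on at most $M(4V-3)$ tasks. ∎

## V. Comparison with the Original Analysis

**Scheduling.** The proof in [1] defines a second scheduler with a barrier after each cycle. It counts the cycles in two cases and then asserts that PE is no slower. Lemma 1 argues about PE directly, so no comparison of schedulers is needed.

**Partition and mapping.** The proof in [1] takes an optimal solution on an auxiliary network of uniform bandwidth, and distinguishes whether that solution replicates a stage. It compares each replicated stage with an unreplicated replacement, and invokes optimality to bound the stage's AllReduce volume by $M\max\{p_{max}b_{max},d_{max}\}$. It then transfers the solution back to the real network and converts an additive error into a ratio. Lemma 2 starts from an arbitrary plan and never invokes optimality. Inequality (3) treats stages and channels together and gives the ratio at once.

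**Unused GPUs.** The volume bound just mentioned does not hold for all inputs. If $L=2$ and $V=3$, every plan replicates a stage, and that stage's parameters can be arbitrarily large. The comparison fails because the replacement may leave GPUs unused. In our proof, such inputs have $\lambda\ge1$ and need no construction. When $\lambda<1$, the Fill step uses the spare GPUs.

**A sharper constant.** When $\lambda\ge1$, the left side of (3) is at most $\rho\tau$. Theorem 1 therefore holds with $\min\{\Phi,\,b_{max}/b_{min}-1\}$ in place of $\Phi$.

## VI. Conclusion

The guarantee of SPP follows from two elementary facts. Each round of its schedule adds at most one bottleneck time. Any plan can also be rearranged, without exceeding its load at full bandwidth, so that communication on each resource is at most $\lambda$ times that load. Slow links then cost a factor of at most $1+(\rho-1)\lambda=1+\Phi$.

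## Appendix: A Channel Rule Is Necessary

We show that Theorem 1 fails if channels serve transfers in order of arrival.

Take $V=4$, $L=3$ and all bandwidths equal to $1$, so $\Phi=0$. Let $M=13+4i$ for an integer $i\ge0$, and set

$$p^b_1=5,\quad p^b_2=1,\quad d^b_1=6,\quad \alpha_1=\alpha_2=13M,\quad \alpha_3=6M.$$

All other computation times and transfer sizes are zero. A plan that replicates layer 1 or 2 has makespan at least $13M$. Two plans remain.

- $P_2$ puts layers 1 and 2 on one GPU and layer 3 on three GPUs. Its AllReduce takes $8M$.
- $P_3$ gives layers 1 and 2 one GPU each and layer 3 two GPUs. Its AllReduce takes $6M$.

On $P_3$, one can run all forward operations and all computations of layer 3 at time $0$. The AllReduce then overlaps the remaining backward work, so $T^*\le6M+6$. The bound in Theorem 1 is thus at most $12M+O(1)$.

Under PE on $P_2$, stage 1 completes $M-5$ backward tasks before its last forward task. The makespan is at least $6(M-5)+8M$.

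Under PE on $P_3$, let $f_m$ and $g_m$ be the forward and backward transfers of microbatch $m$ on the first channel. Stage 1 releases $f_{m+9}$ right after its backward task for $m$. Stage 2 starts its backward task for $m$ right after its forward task for $m+4$.

So $f_1,\dots,f_9$ cross at time $0$, and $g_1,\dots,g_5$ occupy the channel during $[1,31]$. The following state then holds for $(t,m)=(31,10)$:

> At time $t$, the transfers $g_1,\dots,g_{m-5}$ have crossed, stage 2 is idle, exactly $f_m,\dots,f_{m+3}$ are waiting, and $f_{m+4}$ will be released at time $t+5$.

From this state the four waiting transfers cross at once. Stage 2 releases $g_{m-4},\dots,g_{m-1}$ at times $t+1,\dots,t+4$, all ahead of $f_{m+4}$. They occupy the channel during $[t+1,t+25]$. Stage 1 releases $f_{m+5},\dots,f_{m+8}$ at times $t+12$, $t+18$, $t+24$ and $t+30$. The state therefore recurs with $(t+25,m+4)$, where transfers with index above $M$ are simply absent.

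Hence $f_M$ crosses at time $31+25i>6.25M-51$, and the AllReduce starts no earlier. For large $M$, every plan has makespan at least $12.25M-51$ under PE with this channel rule, which exceeds $12M+O(1)$.
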